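# On Reaching the Goal with Second-Order Trajectory Optimization: A Sharp Test for Underactuated Robots without Torque Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order derivatives of rigid-body dynamics are usually justified by faster local convergence. This paper shows that they can also give a global guarantee. We consider underactuated open-chain robots under gravity, without contacts or torque limits, and minimize effort plus a terminal penalty. We introduce a test on the second-order tensors of Inverse Dynamics. Suppose it holds on a compact set containing the terminal states that the optimizer can visit. Then a penalty method that stops only at approximate second-order stationary points converges to the goal, without needing a good initial guess. The effort stays bounded, and terminal error $\varepsilon$ is reached in $O(\varepsilon^{-2})$ steps. The dynamics are integrated exactly, with square-integrable controls or piecewise-constant controls on a sufficiently fine grid.

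The test is sharp: wherever it fails, the gravity-free robot at rest has nearby goals for which doing nothing is a strict local minimum at every penalty weight. Iterative LQR can stall even where the test holds. For reorienting a free-flying robot with actuated joints and non-planar bodies, two spherical joints make the test hold at every posture, whatever the geometry and inertias, while one need not. With suitable weights, the guarantee also covers almost every free-flying robot with three or more revolute joints, at almost every goal posture. The guarantee concerns reaching the goal, not global minimality of the effort.

## I. Introduction

Robot trajectories are mostly optimized by local methods. Differential Dynamic Programming (DDP) [2] and Newton-type methods use the second-order (SO) derivatives of the dynamics, while iterative LQR (iLQR) [3] drops them. The price of these derivatives has fallen steadily. Singh, Russell, and Wensing [1] gave analytical algorithms for the full SO tensors of trees with multi-DoF joints and floating bases. Faster methods are available for their contractions with a vector [4]–[6]. The usual reason to pay this price is a better rate near a solution. Far from a solution, a more basic question comes first: will the optimizer find a motion that performs the task at all? In general, a penalty method may converge to a point that violates its constraints [7, Ch. 17].

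Global guarantees have mostly relied on first-order controllability. Roulet et al. [8] prove global convergence of regularized iLQR when the linearized control-to-trajectory map is uniformly surjective, a property related to feedback linearization. The continuation method of Sussmann [9] and Chitour [10] steers driftless systems, provided that singular controls are avoided and a right inverse of the linearization grows at most linearly. An underactuated robot floating at rest has an uncontrollable linearization, so it is singular in this sense. The recent global convergence result of Pan et al. [11] treats contact, but guarantees stationarity rather than task success. Closest in spirit is the work of Mamakoukas et al. [12] on feedback synthesis. They show that SO needle variations give descent for systems controllable with first-order Lie brackets.

Geometric control describes the second variation at a singular control. When the Goh or generalized Legendre condition fails, it has infinite negative index [13, Ch. 20]. Agrachev and Lee [14] use this fact to prove Lipschitz regularity of sub-Riemannian distances, and Arutyunov [15] derives index conditions through penalization. For mechanical systems, the expansion at rest in symmetric products and Lie brackets is given by Bullo, Leonard, and Lewis [16]. Indefinite vector-valued quadratic forms appear as controllability tests in [17]. For free-flying bodies, the relevant object is the curvature of the mechanical connection [18], [19], and Fernandes et al. [20] computed such motions with a penalty method. We use all of these ideas.

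Negative curvature at each singular control does not by itself make an optimizer converge. The effort term adds positive curvature that can hide it. As the weight on effort is lowered, the effort may grow without bound, and Gronwall estimates along the trajectory deteriorate exponentially with the control norm. The missing ingredient is an estimate that is linear in the effort.

### Contributions

All results are for robots without torque limits, with exactly integrated dynamics. Sec. III defines a pointwise test from two of the tensors computed in [1]. On compact sets of terminal states that pass the test, Sec. IV proves the linear estimate (Theorem 1). It then deduces convergence to the goal with bounded effort, for continuous-time or finely sampled controls (Theorem 2). Theorem 3 shows, at rest and without gravity, that the test is sharp and that first-order stationarity does not suffice. Sec. V verifies the test for free-flying robots (Theorem 4 and Corollary 1) and for a load on a passive hinge. To my knowledge, no earlier result gives such a guarantee for these torque-driven systems from arbitrary initial guesses.

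## II. Rigid-Body Dynamics Background

**Rigid-Body Dynamics:** The robot is a kinematic tree with $n$ degrees of freedom (DoFs) in uniform gravity. It has revolute, prismatic, or spherical joints and a fixed or floating base. No body has its mass contained in a plane. Revolute angles are taken in $\mathbb R$ and rotations are lifted to unit quaternions, so the configuration $q$ lies in a Lie group. The generalized velocity $v\in\mathbb R^n$ is expressed in body coordinates, as in [1], and the state is $x=(q,v)$. The Inverse Dynamics (ID) are

$$
\mathrm{ID}(q,v,\dot v)=M(q)\dot v+b(q,v)+g(q)=Bu. \tag{1}
$$

Here $b$ is quadratic in $v$, and $B$ consists of the columns of the identity that belong to actuated joints.

A vector $\mu\in\mathbb R^n$ is *passive* if $B^\top\mu=0$. The velocities that actuator impulses produce from rest form the space

$$
\mathcal H(q)=\operatorname{range}(M^{-1}B)=\{v:\ \mu^\top Mv=0\text{ for all passive }\mu\}.
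$$

Since $B^\top M^{-1}B$ is positive definite, an element of $\mathcal H$ is determined by its actuated components.

**SO Derivatives:** Derivatives in $q$ are Lie derivatives, such as $\partial_vM=\frac{d}{d\epsilon}M(q\exp(\epsilon v))|_{\epsilon=0}$. The two tensors needed here are

$$
(\partial_vM)w=\frac{\partial^2\mathrm{ID}}{\partial\dot v\,\partial q}[w,v],\qquad
b(q,v)=\frac12\frac{\partial^2\mathrm{ID}}{\partial v^2}[v,v].
$$

Both are outputs of the IDSVA-SO algorithm of [1]. The Lie bracket $[v,w]$ is taken joint by joint. It is zero for a single-DoF joint, the cross product for a spherical joint, and the spatial cross product for a floating base.

**Task:** The task vector $z(x)$ lists the positions and rates of all actuated joints. It may also list passive joint positions, passive rates, and the attitude of a floating base. Each block $z_j$ is a real number or a unit quaternion. For a goal $z^*$ and weights $\kappa_j>0$, the terminal cost is

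$$
\ell(x)=\tfrac12\sum_j\kappa_j|z_j(x)-z_j^*|^2 .
$$

Let $\mathcal P$ and $\mathcal V$ be the sets of DoFs whose positions and rates, respectively, occur in $z$. The two parts of $\nabla\ell=(\nabla_q\ell,\nabla_v\ell)$ vanish outside $\mathcal P$ and $\mathcal V$.

Each goal quaternion is defined only up to sign. Let $\ell^\circ$ be the minimum of $\ell$ over these signs. We call $\sqrt{\ell^\circ}$ the *terminal error*. For every choice of signs,

$$
\sqrt{\ell^\circ}\le C\,|\nabla\ell|, \tag{2}
$$

with $C$ depending only on the weights. This is clear for scalar blocks. A quaternion block with $z_j\cdot z_j^*=\cos\gamma$ has gradient norm $\frac12\kappa_j|\sin\gamma|$, and it contributes $\kappa_j(1-|\cos\gamma|)\le\kappa_j\sin^2\gamma$ to $\ell^\circ$.

**Trajectory Optimization:** For a given initial state and horizon $T$, the effort and the objective are

$$
E(u)=1+\int_0^T\big(|u|^2+L(t,q,v)\big)\,dt,\qquad J_\rho(u)=\ell(x(T))+\rho E(u).
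$$

The running cost $L\ge0$ is smooth, and is a polynomial of degree at most two in $v$. It need not be convex. Letting $\rho\to0$ is the quadratic penalty method for minimizing $E$ subject to reaching the goal.

For $h>0$, the control space $\mathcal U_h$ consists of functions that are constant on each interval of a uniform grid of step $h$. We put $\mathcal U_0=L^2$. Gradients and Hessians are taken on $\mathcal U_h$ with the $L^2$ norm, and (1) is integrated exactly. The maps $u\mapsto x(T)$ and $E$ are smooth, with derivatives bounded on bounded sets (App. A). Negative curvature is measured by

$$
\nu_\rho(u)=\max\Big\{0,\ -\inf_{\|\delta\|=1}\nabla^2J_\rho(u)[\delta,\delta]\Big\}.
$$

## III. A Second-Order Test

### A. The Second Variation at Rest

For a passive vector $\mu$, define a quadratic form and a skew form on $\mathcal H(q)$:

$$
\begin{aligned}
S_\mu(v)&=\mu^\top\big((\partial_vM)v-b(q,v)\big),\\
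K_\mu(v,w)&=\mu^\top\big((\partial_vM)w-(\partial_wM)v-M[v,w]\big).
\end{aligned} \tag{3}
$$

Both are linear in $\mu$. By (1), $S_\mu(v)$ is the rate of change of the passive momentum $\mu^\top Mv$ in the absence of gravity. The form $K_\mu$ is the exterior derivative of the one-form $v\mapsto\mu^\top M(q)v$.

Switch off gravity, start at rest at $\bar q$, and write $q=\bar q\exp\theta$. Let $F_0(u)=(\theta(T),v(T))$, with derivatives taken at $u=0$. A control variation $\delta$ corresponds to the path $y:[0,T]\to\mathcal H(\bar q)$ given by

$$
M\ddot y=B\delta,\qquad y(0)=\dot y(0)=0 .
$$

The next lemma is an expansion of the kind used in [16], written in terms of (3).

**Lemma 1.** *We have $DF_0\,\delta=(y(T),\dot y(T))$. A covector $\lambda=(M\alpha,M\beta)$ annihilates the range of $DF_0$ if and only if $\alpha$ and $\beta$ are passive. In that case,*

$$
\begin{aligned}
\tfrac12\lambda\cdot D^2F_0[\delta,\delta]={}&\int_0^T\Big(S_{\beta+(T-t)\alpha}(\dot y)-\tfrac12K_\alpha(y,\dot y)\Big)dt\\
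&-\Big[\tfrac12\alpha^\top(\partial_yM)y+\beta^\top(\partial_yM)\dot y\Big]_{t=T}.
\end{aligned} \tag{4}
$$

*Proof.* Apply the control $\epsilon\delta$, and expand $\theta=\epsilon y+\epsilon^2\theta_2+\cdots$ and $v=\epsilon\dot y+\epsilon^2v_2+\cdots$. The first-order terms give $DF_0$. Its range is $\mathcal H\times\mathcal H$, which proves the second claim.

In exponential coordinates, $\dot\theta=v+\frac12[\theta,v]+O(|\theta|^2|v|)$. The second-order terms therefore satisfy

$$
M\dot v_2=-(\partial_yM)\ddot y-b(\bar q,\dot y),\qquad \dot\theta_2=v_2+\tfrac12[y,\dot y].
$$

With $\mu(t)=\beta+(T-t)\alpha$, the left side of (4) equals

$$
\alpha^\top M\theta_2(T)+\beta^\top Mv_2(T)=\int_0^T\Big(\mu^\top M\dot v_2+\tfrac12\alpha^\top M[y,\dot y]\Big)dt .
$$

Integration by parts gives

$$
-\int_0^T\mu^\top(\partial_yM)\ddot y\,dt=-\beta^\top(\partial_yM)\dot y\big|_{T}+\int_0^T\Big(\mu^\top(\partial_{\dot y}M)\dot y-\alpha^\top(\partial_yM)\dot y\Big)dt .
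$$

Finally, substitute

$$
(\partial_yM)\dot y=\tfrac12\tfrac{d}{dt}\big((\partial_yM)y\big)+\tfrac12\big((\partial_yM)\dot y-(\partial_{\dot y}M)y\big)
$$

and collect terms. ∎

### B. The Test

Only covectors that can occur as gradients of $\ell$ matter. Accordingly, define

$$
\begin{aligned}
\mathcal N_{\mathcal P}(q)&=\{\mu\text{ passive}:\ M\mu\text{ vanishes outside }\mathcal P\},\\
\mathcal N_{\mathcal V}(q)&=\{\mu\text{ passive}:\ M\mu\text{ vanishes outside }\mathcal V\}.
\end{aligned}
$$

A quadratic form is *indefinite* if it takes both signs. Consider two conditions at a configuration $q$:

- **(A)** For every nonzero $\mu\in\mathcal N_{\mathcal V}(q)$, the form $S_\mu$ is indefinite on $\mathcal H(q)$.
- **(B)** For every nonzero $\mu\in\mathcal N_{\mathcal P}(q)$, either $S_\mu$ is indefinite on $\mathcal H(q)$, or $K_\mu\ne0$ on $\mathcal H(q)$.

A set of states *passes the test* if (A) holds at all of its states, and (B) holds at those of its states where $M^{-1}\nabla_q\ell$ is passive for some choice of goal signs. In particular, a set passes if both conditions hold throughout it.

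**Lemma 2.** *Let $T=1$ and $\lambda=(M\alpha,M\beta)$, with $\alpha,\beta$ passive. Suppose that one of the following holds:*

1. *$S_\beta$ is indefinite;*
2. *$\beta=0$ and $S_\alpha$ is indefinite;*
3. *$\beta=0$ and $K_\alpha\neq0$.*

*Then $\lambda\cdot D^2F_0$ is negative definite on subspaces of $L^2$ of arbitrarily large dimension.*

*Proof.* For smooth paths with compact support in $(0,1)$, the boundary term in (4) vanishes. Paths with disjoint supports are then orthogonal for the form. It suffices to find infinitely many such paths on which the form is negative.

In cases 1 and 2, there is an $e\in\mathcal H$ with $S_{\beta+(1-t)\alpha}(e)<0$ on an open time interval. Take $y=\chi(t)e$, for bump functions $\chi$ with disjoint supports in that interval.

In case 3, choose $e_1,e_2\in\mathcal H$ with $K_\alpha(e_1,e_2)>0$, and a bump function $\chi$ supported in $(0,1)$. The loop $\gamma=\chi'e_1+\chi e_2$ satisfies

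$$
\int K_\alpha(\gamma,\gamma')=2K_\alpha(e_1,e_2)\int\chi'^2>0 .
$$

Put $s=-\log(1-t)$ and $y_j(t)=\gamma(s/R-j)$, for $j=0,1,\dots$ and $R>0$. These paths have disjoint supports. Since $ds=dt/(1-t)$, the right side of (4) at $y_j$ equals

$$
\frac1R\int S_\alpha(\gamma')-\frac12\int K_\alpha(\gamma,\gamma').
$$

This is negative for large $R$. ∎

## IV. Convergence to the Goal: Theory

### A. An Estimate Linear in the Effort

A trajectory of effort $E$ may be fast and sensitive to perturbations. However, if its final state is bounded, then on a final window much shorter than $E^{-1/3}$ it resembles rest after time is rescaled. We vary the control only in this window, so the sensitivity of the earlier motion never enters.

**Theorem 1.** *Let $\mathcal X$ be a compact set of states that passes the test. There are constants $C,c>0$, depending only on the robot, $\mathcal X$, $\ell$, $L$, and $T$, with the following property. For every initial state, every $\rho\ge0$, and every $u\in\mathcal U_h$ with $x(T)\in\mathcal X$ and $h\le cE(u)^{-1/3}$,*

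$$
|\nabla\ell(x(T))|\le C\Big(\rho E(u)+E(u)^{1/2}\|\nabla J_\rho(u)\|+E(u)\,\nu_\rho(u)\Big). \tag{5}
$$

In particular, any such $u$ that is a local minimum has terminal error $O(\rho E)$.

*Proof.* Suppose not. Then for each integer $j\ge1$ there is an instance, with terminal state $x_j=(q_j,v_j)\in\mathcal X$, such that $h_j\le j^{-1}E_j^{-1/3}$ and

$$
|\nabla\ell(x_j)|>j\Big(\rho_jE_j+E_j^{1/2}\|\nabla J_j\|+E_j\nu_j\Big). \tag{6}
$$

Pass to a subsequence along which $x_j\to\bar x=(\bar q,\bar v)\in\mathcal X$.

*Step 1: Rescaling.* Choose a window length

$$
\sigma_j\in\big[j^{-1/4}E_j^{-1/3},\ 2j^{-1/4}E_j^{-1/3}\big],
$$

taking a multiple of $h_j$ if $h_j>0$. Since $E_j\ge1$, we have

$$
\sigma_j\to0,\qquad h_j/\sigma_j\to0,\qquad \sigma_j^3E_j\to0,\qquad \sigma_j^{-3}\le j^{3/4}E_j. \tag{7}
$$

On the final window, put $t=T-\sigma_j+\sigma_js$ with $s\in[0,1]$, and set

$$
q=q_j\exp\theta,\qquad \tilde v=\sigma_jv,\qquad \tilde u=\sigma_j^2u .
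$$

The kinematic equation is unchanged. Because $b$ is quadratic in $v$, (1) becomes

$$
M(q)\frac{d\tilde v}{ds}+b(q,\tilde v)+\sigma_j^2g(q)=B\tilde u. \tag{8}
$$

The rescaled control satisfies $\|\tilde u_j\|^2\le\sigma_j^3E_j\to0$. The rescaled final state is $(\theta,\tilde v)=(0,\sigma_jv_j)\to0$. Solving (8) backward shows that $(\theta,\tilde v)\to0$ uniformly on $[0,1]$.

Let $F_j$ map a rescaled control to $(\theta(1),\tilde v(1))$, with the state at $s=0$ held fixed. By App. A, its derivatives at $\tilde u_j$ satisfy

$$
DF_j\to DF_0,\qquad D^2F_j\to D^2F_0 \tag{9}
$$

in norm. Here $F_0$ is the map of Lemma 1 at $\bar q$, with horizon one.

*Step 2: Stationarity in the window.* The gradient of $\ell$ in the variables $(\theta,\tilde v)$ is

$$
\Lambda_j=\big(\nabla_q\ell(x_j),\ \sigma_j^{-1}\nabla_v\ell(x_j)\big).
$$

For large $j$, $|\Lambda_j|\ge|\nabla\ell(x_j)|>0$. Along a further subsequence, $\lambda_j=\Lambda_j/|\Lambda_j|$ converges to a unit covector $\lambda=(M\alpha,M\beta)$, where $M=M(\bar q)$.

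Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto step functions on the rescaled grid, or the identity if $h_j=0$. By (7), $P_j\delta\to\delta$ for every $\delta$. A unit vector $\delta$ in the range of $P_j$ corresponds to a variation in $\mathcal U_{h_j}$ of norm $\sigma_j^{-3/2}$.

The window contributes

$$
\sigma_j^{-3}\|\tilde u\|^2+\sigma_j\int_0^1L(t,q,\tilde v/\sigma_j)\,ds
$$

to $E$. Since $L$ has degree at most two in $v$, the first two derivatives of this expression along $\delta$ are $O(\sigma_j^{-3})$. Differentiating $J_j$ once gives

$$
|\Lambda_j\cdot DF_j\delta|\le\sigma_j^{-3/2}\|\nabla J_j\|+O(\rho_j\sigma_j^{-3}).
$$

If $DF_j\delta=0$, the Hessian of $\ell$ does not contribute to the second derivative, so

$$
\Lambda_j\cdot D^2F_j[\delta,\delta]\ge-\sigma_j^{-3}\nu_j-O(\rho_j\sigma_j^{-3}).
$$

Divide by $|\Lambda_j|$, and use (6) and (7). Uniformly over unit $\delta$ in the range of $P_j$,

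$$
|\lambda_j\cdot DF_j\delta|=O(j^{-1/4}), \tag{10}
$$

$$
\lambda_j\cdot D^2F_j[\delta,\delta]\ge-O(j^{-1/4})\quad\text{if }DF_j\delta=0. \tag{11}
$$

*Step 3: The limit.* By (9) and (10), $\lambda\cdot DF_0=0$. Lemma 1 shows that $\alpha$ and $\beta$ are passive. The two parts of $\lambda$ vanish outside $\mathcal P$ and $\mathcal V$, so $\alpha\in\mathcal N_{\mathcal P}(\bar q)$ and $\beta\in\mathcal N_{\mathcal V}(\bar q)$.

If $\beta\ne0$, then (A) makes $S_\beta$ indefinite. If $\beta=0$, then $\alpha\neq0$ and the direction of $\nabla_q\ell(x_j)$ tends to $M\alpha$. Thus $\nabla_q\ell(\bar x)$ is a multiple of $M\alpha$, possibly zero. It follows that $M^{-1}\nabla_q\ell(\bar x)$ is passive, so (B) holds at $\bar q$.

In both cases, Lemma 2 gives a subspace $W$ of dimension $2n+1$ and a number $a>0$ such that $\lambda\cdot D^2F_0\le-2a$ on the unit sphere of $W$. For large $j$, the space $P_jW$ also has dimension $2n+1$, and $\lambda_j\cdot D^2F_j\le-a$ on its unit sphere. Since $DF_j$ has rank at most $2n$, that sphere meets $\ker DF_j$. This contradicts (11). ∎

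### B. Final Algorithm

Algorithm 1 is the usual penalty loop with an SO stopping rule. The inner solver is arbitrary, but it must be able to follow negative curvature.

> **Algorithm 1: SO penalty method**
>
> **Require:** an initial control $u\in\mathcal U_h$ and $\rho_0>0$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. Set $\rho_k=2^{-k}\rho_0$.
> 2. Choose the goal signs so that $\ell=\ell^\circ$ at the current terminal state.
> 3. Starting from $u$, decrease $J_{\rho_k}$ until $\|\nabla J_{\rho_k}(u)\|\le\rho_k$ and $\nu_{\rho_k}(u)\le\rho_k$.
> 4. Record $u_k=u$.

**Theorem 2.** *Fix the initial state, horizon, costs, $\rho_0$, and a number $A>0$. Suppose that the reachable terminal states with $\ell^\circ\le A$ lie in a compact set that passes the test. Then there are constants $\bar E,C_1,h_0>0$ such that the following hold for every $h\le h_0$ and every initial guess with $\ell^\circ+\rho_0E\le A$.*

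1. *After each completed stage, $E(u_k)\le\bar E$, and the terminal error is at most $C_1\bar E\rho_0\,2^{-k}$.*
2. *With suitably sized gradient and negative-curvature steps, every stage terminates. Terminal error $\varepsilon\le1$ is then reached in $O(\varepsilon^{-2})$ steps in total, with a constant independent of $h$.*

*Proof.* Apply Theorem 1 to each of the finitely many choices of goal signs, and take the worst constants. Let $l_k$ be the value of $\ell^\circ$ at the terminal state of $u_k$, and let $e_k=\rho_kE(u_k)$. Whenever Theorem 1 applies to $u_k$, the stopping rule and (2) give

$$
\sqrt{l_k}\le C_1e_k \tag{12}
$$

for a fixed $C_1$. Define

$$
\bar E=\frac{A}{\rho_0}\exp\big(4C_1\sqrt A\big),\qquad h_0=c\bar E^{-1/3},\qquad \Phi(a)=\log a+4C_1\sqrt a .
$$

Let $A_k$ be the objective at the start of line 3 in stage $k$. Then

$$
l_k+e_k\le A_k,\qquad A_{k+1}=l_k+e_k/2. \tag{13}
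$$

In particular $A_k\le A$, so all terminal states lie in the given compact set.

We prove by induction that

$$
\Phi(A_k)\le\Phi(A)-k\log2. \tag{14}
$$

This holds for $k=0$. If it holds for $k$, then $A_k\le\rho_k\bar E$, so every iterate of stage $k$ has $E\le\bar E$. Since $h\le h_0$, Theorem 1 applies to $u_k$, and (12) holds.

Put $r=l_k/(l_k+e_k)\in[0,1)$. Then

$$
\log\frac{l_k+e_k}{l_k+e_k/2}=\log2-\log(1+r)\ge\log2-r .
$$

By (12), we also have

$$
4C_1\Big(\sqrt{l_k+e_k}-\sqrt{l_k+e_k/2}\Big)\ge\frac{C_1e_k}{\sqrt{l_k+e_k}}\ge\sqrt r\ge r .
$$

Adding these inequalities and using (13) gives $\Phi(A_k)-\Phi(A_{k+1})\ge\log2$. This proves (14). Claim 1 follows from $E(u_k)\le\bar E$ and (12).

For claim 2, let $G\ge\rho_0$ bound the second and third derivatives of all the objectives on the $L^2$ ball of radius $\sqrt{\bar E}+1$. Consider steps of length $\rho_k/G\le1$.

- If $\|\nabla J_{\rho_k}\|>\rho_k$, a gradient step lowers the objective by at least $\rho_k^2/(2G)$.
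- If $\nu_{\rho_k}>\rho_k$, choose a unit direction with curvature at most $-\rho_k$ and nonpositive slope. Taylor's theorem gives a decrease of at least $\rho_k^3/(2G^2)-\rho_k^3/(6G^2)$.

Either step gains at least $\rho_k^3/(3G^2)$. Since $A_k\le\rho_k\bar E$, stage $k$ takes at most $3G^2\bar E\rho_k^{-2}$ steps. Summing up to the first $k$ with $C_1\bar E\rho_k\le\varepsilon$ proves the claim. ∎

The same count holds for any steps that decrease the objective at least as much.

### C. Sharpness and Comparison with iLQR

**Theorem 3.** *Let gravity and $L$ be zero, and let the robot start at rest at $\bar q$. Fix any horizon, weights, and control grid.*

1. *Suppose $\mathcal N_{\mathcal P}(\bar q)$ or $\mathcal N_{\mathcal V}(\bar q)$ is nonzero. Then there are goals with arbitrarily small positive initial error for which $u=0$ has zero gradient and a positive definite iLQR model, for every $\rho>0$. Started there, iLQR does not move.*
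2. *Suppose (A) or (B) fails at $\bar q$. Then such goals can be chosen so that $u=0$ is a strict local minimum of $J_\rho$ for every $\rho>0$.*

*Proof.* Take $\alpha\in\mathcal N_{\mathcal P}$ and $\beta\in\mathcal N_{\mathcal V}$, not both zero. Near $z^*=z(\bar q,0)$, the map $z^*\mapsto\nabla\ell(\bar q,0)$ is a local diffeomorphism into the covectors supported on $\mathcal P$ and $\mathcal V$. For small $\epsilon>0$, there is therefore a goal at distance $O(\epsilon)$ with $\nabla\ell=\epsilon(M\alpha,M\beta)$. Lemma 1 gives $\nabla J_\rho(0)=0$.

Write $Y=(y(T),\dot y(T))\in\mathcal H\times\mathcal H$. In the coordinates $(\theta,v)$,

$$
\nabla^2J_\rho(0)[\delta,\delta]=2\rho\|\delta\|^2+\nabla^2\ell[Y,Y]+\nabla\ell\cdot D^2F_0[\delta,\delta].
$$

The task contains all actuated positions and rates. Hence $\nabla^2\ell[Y,Y]\ge a|Y|^2$ for some $a>0$ and all small $\epsilon$. The iLQR model consists of the first two terms, which proves claim 1.

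If (A) fails, choose $\alpha=0$ and $\beta\ne0$ with $S_\beta\ge0$, changing the sign of $\beta$ if needed. If (B) fails, choose $\beta=0$ and $\alpha\neq0$ with $S_\alpha\ge0$ and $K_\alpha=0$. In both cases the integral in (4) is nonnegative, so the last term above is at least $-O(\epsilon)|Y|^2$. For small $\epsilon$, independent of $\rho$, the Hessian is at least $2\rho\|\delta\|^2$. This proves claim 2. ∎

Conversely, if (A) and (B) hold at $\bar q$ and $h=0$, Theorem 1 with $\mathcal X=\{(\bar q,0)\}$ rules out the situation in claim 2. The two conditions therefore characterize the rest configurations that cannot be such a trap. Claim 1 concerns a particular initial guess. It does not say that randomly perturbed first-order methods must fail.

## V. Convergence to the Goal: Results for Robots

### A. Free-Flying Robots

In this subsection the base is floating and passive. All other joints are actuated, and are revolute or spherical. The task is the base attitude together with all joint positions and rates. The remaining coordinates are then fixed by the ballistic center of mass and the conserved angular momentum, which need not be zero. A *posture* is a list of joint positions.

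Here $\mathcal H$ consists of the motions with zero spatial momentum. Let $v(p)$ denote the velocity that a generalized velocity $v$ gives to the mass particle $p$. Define

$$
\Omega(v,w)=\int v(p)\times w(p)\,dm,\qquad v,w\in\mathcal H .
$$

Up to an invertible factor, this is the curvature studied in [18], [19]. A posture has *full rank* if the values of $\Omega$ span $\mathbb R^3$.

**Lemma 3.** *Condition (A) always holds. Condition (B) holds exactly at postures of full rank.*

*Proof.* Passive vectors are twists of the locked robot. Its inertia is positive definite, so $\mathcal N_{\mathcal V}=\{0\}$ and (A) is vacuous. The space $\mathcal N_{\mathcal P}$ consists of twists with zero linear momentum. These are the rotations about the center of mass, and we label them by their angular velocity $\xi\in\mathbb R^3$.

Without gravity, zero momentum remains zero, so $S_\mu=0$ on $\mathcal H$. Let $r$ be the particle position in the ground frame. The one-form $v\mapsto\mu^\top Mv$ is a combination, with configuration-dependent coefficients, of the momentum one-forms $\int r\times dr\,dm$ and $\int dr\,dm$. These vanish on $\mathcal H$, so derivatives of the coefficients do not contribute to $K_\mu$. The second form is exact, and the first has exterior derivative $2\Omega$. Thus $K_\mu=2\,\xi\cdot\Omega$, which proves the claim. ∎

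**Theorem 4.** *Consider free-flying robots as above, with no body contained in a plane.*

1. *If the robot has at least two spherical joints, every posture has full rank. One spherical joint does not always suffice.*
2. *Fix any tree with only revolute joints, at least three in number. For almost every choice of axes and inertias, almost every posture has full rank.*
3. *With at most two joint DoFs, no posture has full rank.*

*Proof of claim 1.* Fix a unit vector $\xi$. We construct $v,w\in\mathcal H$ with $\xi\cdot\Omega(v,w)>0$.

Lock all joints except two spherical ones, leaving three rigid groups. Put the origin at the center of mass, and fix one material point. The broken line from that point through the intervening joint centers to a particle $p$ has at most one segment in each group. Let $r_j(p)$ be the segment vector in group $j$, or zero if there is none, minus its mass average.

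Then $r=r_1+r_2+r_3$. On group $j$, the function $r_j-r$ is constant, and so are the other two functions $r_l$. A motion with zero linear momentum and arbitrary angular velocities $\omega_j$ has particle velocity $\sum_j\omega_j\times r_j$.

Identify the plane normal to $\xi$ with $\mathbb C$. Split $r_j=(\zeta_j,\eta_j)$ and $r=(\zeta,\eta)$ into planar parts and heights. The planar part of the particle velocity is

$$
V=\sum_{j=1}^3\big(i\,t_j\zeta_j+c_j\eta_j\big).
$$

Here $t_j=\xi\cdot\omega_j$, and $c_j$ is $-i$ times the planar part of $\omega_j$. Thus $t_j\in\mathbb R$ and $c_j\in\mathbb C$ are arbitrary. With $\langle V,W\rangle=\int\overline VW\,dm$, we have

$$
\xi\cdot\Omega(v,w)=\operatorname{Im}\langle V,W\rangle,
$$

and the angular momentum about $\xi$ is $\operatorname{Im}\langle\zeta,V\rangle$.

The height $\eta$ is nonconstant on each group. Hence $\eta_1,\eta_2,\eta_3$ are linearly independent, and their complex span $Z$ has real dimension six. Also $\zeta\notin Z$, since otherwise each group would lie on a line. Let $\tilde\zeta\ne0$ be the component of $\zeta$ orthogonal to $Z$.

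For $V_0\in Z$ and $t\in\mathbb R$, there is a unique motion with $t_1=t_2=t_3=t$ whose planar velocity is

$$
V=V_0+it\tilde\zeta .
$$

It depends real-linearly on $(V_0,t)$. Its angular momentum about $\xi$ is $\operatorname{Im}\langle\zeta,V_0\rangle+t\|\tilde\zeta\|^2$. Choose $t$, linearly in $V_0$, to make this zero.

The other two components of angular momentum impose two real-linear conditions on $V_0$. They leave a real subspace $Z'\subset Z$ of dimension at least four, so $Z'\cap iZ'\neq\{0\}$. Choose $V_0\ne0$ such that both $V_0$ and $iV_0$ lie in $Z'$. The corresponding motions $v,w$ belong to $\mathcal H$, and

$$
\xi\cdot\Omega(v,w)=\operatorname{Im}\langle V_0+it\tilde\zeta,\ iV_0+it'\tilde\zeta\rangle=\|V_0\|^2>0 .
$$

Since $\xi$ was arbitrary, the posture has full rank. App. B gives a robot with one spherical joint and a posture that does not.

*Proof of claims 2 and 3.* Use the basis of $\mathcal H$ given by unit joint rates. The values of $\Omega$ on this basis are real-analytic in the axes, inertias, and posture, all of which range over connected manifolds. For claim 2, it therefore suffices to give one full-rank example for each tree.

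Place all centers of mass at the origin, and let all axes pass through it. Give body $j$ the isotropic rotational inertia $I_j\mathbf 1$, with $\sum_jI_j=1$. Align three of the joints with the coordinate axes $e_1,e_2,e_3$.

Let $\chi_a$ be the indicator of the bodies on one side of joint $a$, and put $\bar\chi_a=\sum_jI_j\chi_a(j)\in(0,1)$. Up to sign, a unit rate of joint $a$ at zero momentum gives body $j$ the angular velocity $(\chi_a(j)-\bar\chi_a)e_a$. For two distinct joints of a tree, the sides can be chosen disjoint. Hence

$$
\Omega(v_a,v_b)=\pm\tfrac12\sum_jI_j\big(\chi_a(j)-\bar\chi_a\big)\big(\chi_b(j)-\bar\chi_b\big)\,e_a\times e_b=\mp\tfrac12\bar\chi_a\bar\chi_b\,e_a\times e_b .
$$

These three vectors span $\mathbb R^3$, which proves claim 2. For claim 3, the values of a skew form on a space of dimension at most two span at most a line. ∎

**Corollary 1.** *Consider a free-flying robot as above, and assume one of the following:*

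1. *It has at least two spherical joints. The goal and weights are arbitrary.*
2. *The goal posture has full rank, and the attitude weight is sufficiently small relative to the joint-position weights. The required ratio depends only on the robot and the goal posture.*

*Then the conclusions of Theorem 2 hold for every initial state, horizon, running cost $L$ as in Sec. II, and $A>0$. In particular, with $L^2$ controls, Algorithm 1 converges to the goal from every initial guess.*

*Proof.* A bound on $\ell^\circ$ bounds the joint positions and rates. The center of mass and the spatial momentum at time $T$ are fixed by the initial state. They in turn bound the base position and twist. The relevant terminal states therefore lie in a compact set. In case 1, this set passes the test by Lemma 3 and Theorem 4.

In case 2, use subscripts $b$ and $s$ for the base and the joints. If $M^{-1}\nabla_q\ell$ is passive, then

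$$
\nabla_s\ell=M_{sb}M_{bb}^{-1}\nabla_b\ell .
$$

The matrix here is uniformly bounded, because $M$ depends only on the posture and is periodic in the revolute angles. Also $|\nabla_b\ell|\le\kappa_b/2$, where $\kappa_b$ is the attitude weight. Let $\kappa_s$ be the smallest joint-position weight. The block formulas used for (2) then place the posture within $O(\kappa_b/\kappa_s)$ of the goal posture. Full rank is an open condition. For a small ratio, (B) therefore holds at every state where the test requires it. ∎

In case 2, one rank computation at one posture is enough. The trajectory and the optimizer's iterates may pass through degenerate postures.

### B. A Load on a Passive Hinge

Condition (A) matters when a passive velocity must also be controlled. Consider a fixed-base actuated arm carrying a rigid load on a passive hinge, with the full state as the task. The load has mass $m$ and moment of inertia $I$ about the hinge. Its center of mass is at distance $d>0$ from the axis.

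Suppose the arm can translate the hinge, without rotating it, in every direction normal to the axis. Let $w_1$ and $w_2$ be the radial and tangential components of this velocity, and let $\phi$ be the hinge angle. The kinetic energy of the load is

$$
\tfrac12m(w_1^2+w_2^2)+md\,\dot\phi\,w_2+\tfrac12I\dot\phi^2 .
$$

On $\mathcal H$ we have $\dot\phi=-mdw_2/I$. For the unit passive vector $\mu$, Lagrange's equation identifies $S_\mu$ with the derivative of the kinetic energy in $\phi$. Since $\partial w_2/\partial\phi=-w_1$,

$$
S_\mu=\frac{m^2d^2}{I}\,w_1w_2 .
$$

This form is indefinite, so (A) and (B) hold at every hinge angle.

For a gantry with two independent sliding axes normal to the hinge, Theorem 2 therefore applies for every initial state, goal, and $A$, with gravity present. It also applies to a six-axis arm with a nonsingular goal posture, if the initial guess ends with the arm in that posture and the arm-position weights are large enough. The initial cost is then independent of those weights, so increasing them confines the terminal postures to a nonsingular neighborhood.

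## VI. Conclusion

Two SO tensors of Inverse Dynamics determine whether a resting, gravity-free underactuated robot can trap a penalty method at every penalty weight. When the resulting test holds on a compact set containing the relevant terminal states, an SO method converges to the goal with bounded effort, including under gravity and at nonzero momentum. This covers reorientation of every free-flying robot with non-planar bodies and actuated revolute or spherical joints, provided that at least two are spherical.

The constants come from compactness and are not evaluated. The effort bound is exponential in the square root of the initial cost, with a coefficient that may itself depend on that cost. No numerical experiments are reported. Global minimality of effort, torque limits, contacts, and integration error are not treated. Single-actuator systems such as the Acrobot fail (A) for full-state goals, because $\mathcal H$ is a line. Explicit constants and an extension to stance phases are natural next steps.

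## Appendix A: Regularity of the End-Point Map

Each joint rate is bounded by a constant times the body twists on the two sides of the joint. For a prismatic joint this bound is uniform in the extension, since an offset along the axis does not change the axial velocity. The link inertias are positive definite, so the kinetic energy $\mathcal T$ is at least a constant times $|v|^2$.

The power of gravity is at most a constant times $\sqrt{\mathcal T}$. Hence $\dot{\mathcal T}\le C(1+|u|)\sqrt{\mathcal T}$. Solutions therefore exist on $[0,T]$ for every $u\in L^2$, and bounded sets of controls give trajectories in a compact set.

Equations (1) and (8) are affine in the control and smooth in the state and parameters. For (8), the parameters include $q_j$ and $\sigma_j$, and smoothness holds at $\sigma_j=0$. In local coordinates, the integral form of either equation is a smooth equation for a continuous path, with the control in $L^2$. Its derivative with respect to the path is the identity minus a Volterra operator with integrable coefficients, and is invertible.

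The implicit function theorem gives joint smoothness in the control, initial state, and parameters, which yields (9). Derivatives of each order solve linear differential equations whose coefficients are bounded in $L^1$. By induction and Gronwall's inequality, they are bounded on bounded sets of controls.

## Appendix B: One Spherical Joint Is Not Enough

Join two bodies of mass 2 by a spherical joint at the origin. Put their centers of mass at $8e_1$ and $9e_1$. Let their central second moments $\int rr^\top dm$ be

$$
\Sigma_1=\operatorname{diag}(1,2,1),\qquad \Sigma_2=\operatorname{diag}(1,1,2).
$$

Their rotational inertias are $I_1=\operatorname{diag}(3,2,3)$ and $I_2=\operatorname{diag}(3,3,2)$, and the reduced mass is one.

For angular velocities $(\omega_1,\omega_2)$, the relative velocity of the two centers is $p=(9\omega_2-8\omega_1)\times e_1$. The angular momentum about the overall center of mass is $I_1\omega_1+I_2\omega_2+e_1\times p$. Thus $\mathcal H$ has the basis

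$$
(e_1,-e_1),\qquad(2e_2,e_2),\qquad(11e_3,5e_3).
$$

Using $(\omega\times r)\times(\omega'\times r)=((\omega\times\omega')\cdot r)\,r$, we obtain

$$
\Omega=\Sigma_1(\omega_1\times\omega_1')+\Sigma_2(\omega_2\times\omega_2')+p\times p' .
$$

On the first two basis vectors this equals $2\Sigma_1e_3-\Sigma_2e_3=0$. The remaining two pairs span at most a plane, so the posture does not have full rank.
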